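# A direct proof of decay estimates for weighted homogeneous delay systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider weighted homogeneous systems of positive degree with one constant delay. The right-hand side is continuously differentiable in the undelayed argument, and the delay-free system is asymptotically stable. We give a short proof of the estimate for small solutions that Portilla, Alexandrova and Mondié obtained by a Lyapunov–Krasovskii–Razumikhin approach. The proof needs neither a functional nor a Razumikhin condition: the derivative of the delay-free Lyapunov function is integrated once, from a suitably chosen instant. We recover their attraction radius and overshoot constant, with a decay coefficient at least as large as theirs, and without their restriction on the comparison equation. For delays below one, a misprinted constant in their statement has to be corrected, as a counterexample shows.

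## I. Introduction

Near the origin, a homogeneous system of positive degree moves slowly, so a fixed delay has little effect on it. For the standard dilation, Aleksandrov and Zhabko [1] proved by the Razumikhin method that local asymptotic stability persists for every delay, and they estimated the decay of solutions. See [2] for weighted dilations. Lyapunov–Krasovskii functionals for such systems were developed in [3], [4], and the estimates given by the two methods were compared in [5].

Portilla, Alexandrova and Mondié [6] combined the two methods in the weighted case. Their main result [6, Theorem 5] is a polynomial decay estimate with explicit constants on an explicit ball of initial functions. Its proof starts with a functional, a bound for its derivative, two upper bounds, and a lower bound on a Razumikhin-type set. It continues with an attraction theorem and a differential inequality for the functional. Three more statements then transfer the Razumikhin condition from a comparison equation to the solutions.

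The pure Razumikhin proof, made explicit for the standard dilation in [5], has no functional. However, it also restricts the comparison equation, and it needs a separate estimate on the first delay interval. Its constants involve derivatives in the delayed argument, so it does not give the theorem of [6].

The proof below has two steps. First, the Newton–Leibniz formula and Hölder's inequality bound the increment of the delay-free Lyapunov function between any two instants. Second, we start from the instant at which an integral of the expected bound exceeds the same integral of the solution by the largest amount. On average, the solution is small before this instant, which controls the memory terms. On average it is large afterwards, which supplies the dissipation.

Several ingredients are borrowed. The Newton–Leibniz step is customary in Razumikhin proofs, where it is applied to the delayed argument. We apply it to the undelayed one, and obtain the remainder that also occurs in the derivative of the functionals of [3], [6]. Arguing at the first contact with a majorant is standard. The choice of the starting instant is the device behind F. Riesz's rising sun lemma [7]. Our contribution is to show that this choice replaces both the functional and the Razumikhin condition.

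Section II fixes the assumptions, and Section III proves the integral inequality. Section IV derives the estimates and checks that they cover the constants of [6]. Section V contains an example.

**Notation:** For weights $r_1,\dots,r_n>0$ and $p\ge1$, we write
$$\|\mathrm x\|=\Big(\sum_{i=1}^n|\mathrm x_i|^{p/r_i}\Big)^{1/p}$$
for the homogeneous norm. No triangle inequality is used. Initial functions $\varphi:[-h,0]\to\mathbb R^n$ are continuous, and $\|\varphi\|_{\mathscr H}=\max_\theta\|\varphi(\theta)\|$. The corresponding solution is $x(t)=x(t,\varphi)$, and $N(t)=\|x(t)\|$. We set $0^0=1$.

## II. Preliminaries

We study the system
$$\dot x(t)=f(x(t),x(t-h)),\qquad h>0.\tag{1}$$

**Assumption 1.** The functions $f(\mathrm x,\mathrm y)$ and $\partial f/\partial\mathrm x$ are continuous on $\mathbb R^{2n}$. For some $\mu>0$,
$$f_i(\Lambda_s\mathrm x,\Lambda_s\mathrm y)=s^{\mu+r_i}f_i(\mathrm x,\mathrm y),\qquad s>0,\quad i=1,\dots,n,$$
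where $\Lambda_s=\operatorname{diag}(s^{r_1},\dots,s^{r_n})$.

**Assumption 2.** The zero solution of $\dot x=f(x,x)$ is asymptotically stable.

The Lipschitz condition in $\mathrm y$ imposed in [6] is not needed. By the method of steps, solutions of (1) exist, are unique, and can be continued as long as they remain bounded.

By Rosier's theorem [8], for every $\gamma>2\max_i r_i$ the delay-free system has a positive definite $C^2$ Lyapunov function $V$ with negative definite derivative and $V(\Lambda_s\mathrm x)=s^\gamma V(\mathrm x)$. As in [6], fix any function with these properties and degree $\gamma\ge2\max_i r_i$. Put
$$q=\gamma+\mu,\qquad d_{ij}=\mu+r_i-r_j,\qquad G(\mathrm x,\mathrm y)=\nabla V(\mathrm x)^Tf(\mathrm x,\mathrm y).$$
Homogeneity and compactness of the unit sphere give constants $\alpha_0,\alpha_1,w>0$ and $\beta_i,\psi_{ij},m_i,\eta_{ij}\ge0$ such that
$$\alpha_0\|\mathrm x\|^\gamma\le V(\mathrm x)\le\alpha_1\|\mathrm x\|^\gamma,\qquad G(\mathrm x,\mathrm x)\le-w\|\mathrm x\|^q,\tag{2}$$
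$$\begin{aligned}
|\partial_iV|&\le\beta_i\|\mathrm x\|^{\gamma-r_i},& |f_i|&\le m_i\big(\|\mathrm x\|^{\mu+r_i}+\|\mathrm y\|^{\mu+r_i}\big),\\
|\partial_i\partial_jV|&\le\psi_{ij}\|\mathrm x\|^{\gamma-r_i-r_j},\quad& |\partial f_i/\partial\mathrm x_j|&\le\eta_{ij}\big(\|\mathrm x\|^{d_{ij}}+\|\mathrm y\|^{d_{ij}}\big).
\end{aligned}\tag{3}$$
The last bound concerns only $d_{ij}\ge0$. If $d_{ij}<0$, the derivative is homogeneous of negative degree and bounded near the origin, so it vanishes identically. We then set $\eta_{ij}=0$ and omit the corresponding terms.

Given a radius $\delta>0$, let
$$B=\sum_i\beta_im_i,\qquad L\ge\sum_{i,j}m_j(\beta_i\eta_{ij}+m_i\psi_{ij}),\qquad\lambda=4hL\delta^\mu.$$
The constant $L$ of [6] is an admissible choice, since it differs from this sum only by nonnegative terms with $d_{ij}<0$.

## III. The Integral Inequality

Define
$$R(\mathrm x,\mathrm y,\mathrm z)=\sum_j\frac{\partial G(\mathrm x,\mathrm y)}{\partial\mathrm x_j}\,f_j(\mathrm x,\mathrm z).$$

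**Lemma 1.** *Let $\mathrm x,\mathrm y,\mathrm z$ be continuous $\mathbb R^n$-valued functions on a compact subset $\Omega$ of the line or the plane. Suppose that their homogeneous norms $X,Y,Z$ do not exceed $\delta$, and that the integrals of $X^q,Y^q,Z^q$ over $\Omega$ do not exceed $J$. Then*
$$\int_\Omega|G(\mathrm x,\mathrm y)|\le2BJ,\qquad\int_\Omega|R(\mathrm x,\mathrm y,\mathrm z)|\le4L\delta^\mu J.$$

*Proof.* By (3) and the product rule,
$$\begin{aligned}
|G|&\le\sum_i\beta_im_iX^{\gamma-r_i}(X^{\mu+r_i}+Y^{\mu+r_i}),\\
|R|&\le\delta^\mu\sum_{i,j}m_j(X^{r_j}+Z^{r_j})\Big[\beta_i\eta_{ij}X^{\gamma-r_i}(X^{d_{ij}}+Y^{d_{ij}})\\
&\hspace{9em}+m_i\psi_{ij}X^{\gamma-r_i-r_j}(X^{\mu+r_i}+Y^{\mu+r_i})\Big].
\end{aligned}$$
Every monomial in $X,Y,Z$ has nonnegative exponents with sum $q$. By Hölder's inequality, its integral is at most $J$. The coefficients add up to $2B$ in the first bound and to at most $4L\delta^\mu$ in the second. ∎

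**Lemma 2.** *Let $0\le\tau\le T$ and $T'=\max\{\tau,T-h\}$. If a solution of (1) satisfies $N\le\delta$ on $[\tau-h,T]$, then*
$$V(x(T))\le V(x(\tau))+\int_{\tau-h}^{\tau}|G(x(\tau),x(s))|\,ds-w\int_\tau^{T'}N^q+\lambda\int_{\tau-h}^TN^q.\tag{4}$$

*Proof.* For $t\in[\tau,T]$, put $t'=\max\{\tau,t-h\}$. The Newton–Leibniz formula for $s\mapsto G(x(s),x(t-h))$ gives
$$\frac{d}{dt}V(x(t))=G(x(t'),x(t-h))+\int_{t'}^tR\big(x(s),x(t-h),x(s-h)\big)\,ds.$$
Integrate over $t\in[\tau,T]$. The first summand equals $G(x(\tau),x(t-h))$ when $t\le\tau+h$. For larger $t$, it is at most $-wN(t-h)^q$ by (2). This gives the first two integrals in (4).

The second summand gives an integral over
$$\Omega=\{(t,s):\ \tau\le s\le t\le T,\ t-s\le h\}.$$
The sections of $\Omega$ with $t$ or $s$ fixed have length at most $h$, and the instants $s$, $t-h$, $s-h$ lie in $[\tau-h,T]$. Hence Lemma 1 applies with $J=h\int_{\tau-h}^TN^q$ and gives the last term. ∎

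## IV. Estimates for the Solutions and the Attraction Region

### A. Direct Approach

**Theorem 1.** *Let Assumptions 1 and 2 hold. Take $0<\Delta<\delta$ and $k>0$, and put*
$$C=\frac\delta\Delta,\qquad\sigma=\frac{e^{kh\Delta^\mu}-1}{k},\qquad A=\alpha_1+(2B+\lambda)\sigma.$$
*Suppose that*
$$kA\le w-\lambda,\tag{5}$$
$$\alpha_1+(2B+w+\lambda C^q)\sigma<\alpha_0C^\gamma.\tag{6}$$
*Then every solution with $\|\varphi\|_{\mathscr H}\le\Delta$ exists for all $t\ge0$ and satisfies*
$$\|x(t,\varphi)\|\le C\|\varphi\|_{\mathscr H}\Big(1+\frac{\mu k}{\gamma}\|\varphi\|_{\mathscr H}^\mu\,t\Big)^{-1/\mu}.\tag{7}$$
*In particular, this ball lies in the attraction region of the zero solution.*

*Proof.* The case $\varphi=0$ is trivial. Otherwise, write the right-hand side of (7) as $Cu(t)$, and set $u=\|\varphi\|_{\mathscr H}$ on $[-h,0]$. Then $0<u\le\Delta$, and $(u^\gamma)'=-ku^q$ for $t>0$. Therefore $u(s)^q\le\Delta^\mu e^{k\Delta^\mu(t-s)}u(t)^\gamma$ for $-h\le s\le t$, which gives
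$$\int_{t-h}^tu^q\le\sigma u(t)^\gamma,\qquad t\ge0.\tag{8}$$

Suppose that $N$ reaches $Cu$, and let $T>0$ be the first such instant. On $[-h,T]$ we have $N\le Cu\le\delta$. Put $T'=\max\{0,T-h\}$, and choose $\tau\in[0,T']$ maximizing
$$F(t)=\int_0^t(u^q-N^q)$$
on that interval. Since $N\le u$ on $[-h,0]$, the point $\tau$ also maximizes $F$ on $[-h,T']$. Thus $F'(\tau)\ge0$, $F(\tau)\ge F(\tau-h)$ and $F(\tau)\ge F(T')$. In other words,
$$N(\tau)\le u(\tau),\qquad\int_{\tau-h}^\tau N^q\le\int_{\tau-h}^\tau u^q,\qquad\int_\tau^{T'}N^q\ge\int_\tau^{T'}u^q.\tag{9}$$

As $u$ is nonincreasing, (8) and (9) show that both $hN(\tau)^q$ and $\int_{\tau-h}^\tau N^q$ are at most $\sigma u(\tau)^\gamma$. By Lemma 1, the integral of $|G|$ in (4) is at most $2B\sigma u(\tau)^\gamma$. Note that $T'=\max\{\tau,T-h\}$. Splitting the last integral in (4) at $\tau$ and $T'$, and using (9) and $w>\lambda$, we obtain
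$$V(x(T))\le Au(\tau)^\gamma-(w-\lambda)\int_\tau^{T'}u^q+\lambda C^q\int_{T'}^Tu^q.$$
Now $u(\tau)^\gamma=u(T)^\gamma+k\int_\tau^Tu^q$. Applying (5), (8) and (6) in turn gives
$$\begin{aligned}
V(x(T))&\le Au(T)^\gamma+(w-\lambda+\lambda C^q)\int_{T'}^Tu^q\\
&\le\big[\alpha_1+(2B+w+\lambda C^q)\sigma\big]u(T)^\gamma\\
&<\alpha_0C^\gamma u(T)^\gamma=\alpha_0N(T)^\gamma.
\end{aligned}$$
This contradicts (2). Hence $N<Cu$ on the whole interval of existence, and the solution, being bounded, is global. ∎

**Remark 1.** Fix $L$, any $C>(\alpha_1/\alpha_0)^{1/\gamma}$ and any $k\in(0,w/\alpha_1)$. Since $\lambda,\sigma\to0$ as $\Delta\to0$, conditions (5) and (6) hold for all sufficiently small $\Delta$. So the theorem applies for every delay.

### B. The Constants of Portilla, Alexandrova and Mondié

It remains to check that the constants of [6] satisfy (5) and (6). They depend on parameters $\alpha>1$ and $w_1,w_2,\delta>0$. With the abbreviations $W=w_1+hw_2$ and $\bar h=\max\{1,h\}$, they are
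$$c_0=w-W-\lambda,\qquad c_1=w_1-\frac\lambda2,\qquad c_2=w_2-\frac\lambda{2h},\qquad c=\min\{c_0,c_2\},$$
$$b_1=\alpha_1+2hB\delta^\mu,\qquad b_2=(W+B)\delta^\mu,\qquad b=\max\{b_1,b_2\},$$
$$\tilde a_1=\alpha_0-h\delta^\mu\sum_i(1+\alpha^{\mu+r_i})\beta_im_i.$$
The requirement $\delta<\min\{H_2,H_3\}$ of [6] says precisely that $c_0,c_1,c_2,\tilde a_1>0$. For the remaining constant $b_3$, we allow any value with
$$h(W+2B)\le b_3\le h(W+2\bar hB).\tag{10}$$
For $h\ge1$, this includes the value $h(W+2hB)$ printed in [6]. For $h<1$, that value is a misprint for $h(W+2B)$; see Remark 3.

**Theorem 2** (cf. [6, Theorem 5]). *Let Assumptions 1 and 2 hold, let $c_0,c_1,c_2,\tilde a_1>0$, and let $b_3$ satisfy (10). Let $\Delta$ be the positive root of*
$$\alpha_1\Delta^\gamma+b_3\Delta^{\gamma+\mu}=\tilde a_1\delta^\gamma.\tag{11}$$
*Then (7) holds for $\|\varphi\|_{\mathscr H}\le\Delta$, with $C=\delta/\Delta$ and $k=c/b$. In particular,*
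$$\|x(t,\varphi)\|\le\frac{\hat c_1\|\varphi\|_{\mathscr H}}{(1+\hat c_2\|\varphi\|_{\mathscr H}^\mu t)^{1/\mu}},\qquad t\ge0,$$
*where*
$$\hat c_1=\frac\delta\Delta,\qquad\hat c_2=\frac cb\,\frac\mu\gamma\Big(\frac{\alpha_1+b_3\Delta^\mu}{2b\bar h}\Big)^{\mu/\gamma}.$$

*Proof.* Put $\varepsilon=h\delta^\mu$, $\varepsilon_0=h\Delta^\mu$ and $\kappa=k\varepsilon_0$. We have $W>\lambda$ because $c_1,c_2>0$, and $w\le2B$ by (2) and (3). Since $\alpha>1$,
$$0<\tilde a_1<\alpha_0-2B\varepsilon.\tag{12}$$
Hence $\alpha_1\ge\alpha_0>2B\varepsilon$, and (11) gives $C>1$.

*Condition (5).* By the definitions,
$$k\big(\alpha_1+(3B+\lambda)\varepsilon\big)\le k(b_1+hb_2)\le c_0+hc_2<w-2\lambda.\tag{13}$$
Thus $5Bk\varepsilon<2B$, so $\kappa<k\varepsilon<2/5$ and $\sigma\le\varepsilon_0e^\kappa<3\varepsilon/2$. Using (13) again,
$$kA\le w-2\lambda+k\varepsilon\lambda/2\le w-\lambda.$$

*Condition (6).* Let $E=\alpha_0C^\gamma-\alpha_1$. Since $\varepsilon C^\gamma=\varepsilon_0C^q$, relations (10)–(12) give
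$$E>b_3\Delta^\mu+2B\varepsilon C^\gamma\ge(2B+\lambda+wC^q)\varepsilon_0.$$
By (5),
$$\kappa E\le k\alpha_1(C^\gamma-1)\varepsilon_0\le(w-\lambda)(C^q-1)\varepsilon_0.$$
Subtraction yields $(1-\kappa)E>(2B+w+\lambda C^q)\varepsilon_0$. This implies (6), because $\sigma\le\varepsilon_0e^\kappa\le\varepsilon_0/(1-\kappa)$.

Theorem 1 now gives (7). Finally, $\alpha_1+b_3\Delta^\mu\le\bar hb_1+hb_2\le2b\bar h$ by (10), so $\hat c_2\le\mu k/\gamma$. ∎

**Remark 2.** In [6], there is a further hypothesis linking $\alpha$ to the rate of a comparison equation. Theorem 2 shows that it can be dropped. The attraction region estimate [6, Theorem 2], with $b_3$ as in (10), is obtained here as a consequence rather than as a preliminary step.

**Remark 3.** The upper bound for the functional in [6] leads to $b_3=h(W+2B)$, in agreement with [5, Eq. (16)]. For $h<1$, the estimate can fail with the printed value $h(W+2hB)$.

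To see this, take $\dot x(t)=-x^2(t)x(t-h)$ with $r_1=1$ and $V=x^2$. Here $\mu=\gamma=w=2$ and $\alpha_0=\alpha_1=1$, and we may take $\beta_1=2$, $m_1=2/3$. Choose $h=w_1=0.01$, $w_2=2$ and $\alpha^3=1.01$. All hypotheses of [6, Theorem 5] hold for small $\delta$. As $\varepsilon=h\delta^2\to0$, the printed constants give
$$\frac{\hat c_1^2}{1+\hat c_2h\Delta^2}=1+\Big(2.68+\frac{0.17}{3}-0.985\Big)\varepsilon+O(\varepsilon^2)<1+1.8\varepsilon.$$
On the other hand, $1/x(h)=1/\varphi(0)+\int_{-h}^0\varphi$. Let $\varphi(0)=\|\varphi\|_{\mathscr H}$ increase to $\Delta$ while $\int_{-h}^0\varphi\to-h\Delta$. Then $x(h)^2/\|\varphi\|_{\mathscr H}^2$ tends to $(1-h\Delta^2)^{-2}=1+2\varepsilon+O(\varepsilon^2)$, which violates the estimate.

## V. Illustrative Example

We return to the genetic network treated in [6], with $h=10$:
$$\begin{aligned}
\dot x_1(t)&=-9x_1^2(t)+0.25\,x_2(t-h),\\
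\dot x_2(t)&=-18x_2^{3/2}(t)+0.5\,x_2(t)x_1(t-h).
\end{aligned}$$
The nonnegative orthant is invariant. Our proofs use (2) and (3) only at points of the trajectory, so they apply to nonnegative initial functions.

For $(r_1,r_2)=(1,2)$, $p=5$ and $V=x_1^4+x_2^2$, the data of [6] give
$$\mu=1,\quad\gamma=4,\quad\alpha_0=1,\quad\alpha_1=2^{1/5},\quad w=34,\quad B=73,\quad L=3303.5.$$
Take $\Delta=1.3\cdot10^{-4}$, $C=1.1$ and $k=11$. Then $\lambda<18.9$ and $\sigma<1.31\cdot10^{-3}$. Condition (5) holds because $kA<15.1<w-\lambda$. The left-hand side of (6) is below $1.43$, while its right-hand side is $1.4641$. Hence
$$\|x(t,\varphi)\|\le\frac{1.1\,\|\varphi\|_{\mathscr H}}{1+2.75\,\|\varphi\|_{\mathscr H}\,t}\qquad\text{for }\|\varphi\|_{\mathscr H}\le1.3\cdot10^{-4}.$$
With the same data, every admissible choice of the parameters of [6] gives
$$\Delta<\frac{w}{8hL}<1.29\cdot10^{-4},\qquad\hat c_2<\frac{w}{4(1+h)\alpha_1}<0.68.$$
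Direct use of Theorem 1 thus gives a decay coefficient more than four times as large, on a slightly larger ball.

## VI. Conclusion

Under Assumptions 1 and 2, the local decay estimate for system (1) follows from one integral inequality for the delay-free Lyapunov function, applied from one extremal instant. The same argument gives global existence of small solutions and an estimate of the attraction region. It recovers the constants of [6], with $b_3$ corrected for $h<1$.
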